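# Consistent Votes: Classifying State-Wise Policy Aggregation from Visitation Shares and Values in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline federated reinforcement learning (FRL), the server's policy is often worse than the client policies from which it is built. This paper determines which state-wise aggregation rules exclude this failure. We consider every rule that mixes the clients' action distributions using one fixed function of their exact values $V_k$ and relative visitation frequencies $d_k$ at the current state. The $K$ clients share a finite Markov decision process with discount $\gamma$ and rewards in $[-1,1]$. No continuity or symmetry of the rule is assumed.

We prove that the server always matches the average client if and only if the weights are proportional to $d_k\exp(\eta V_k)$ for some $\eta\ge0$, or are supported on the clients of highest value. Apart from versions of these rules with fixed client biases, every other rule can fall below even the worst client by order $1/(1-\gamma)$ as $\gamma\to1$. For $\eta>0$, the exponential rule comes within $(\log K)/\eta$ of the best client at every horizon. For goal-reaching tasks and strictly positive, continuously differentiable rules, the admissible weights are exactly $d_k\phi(V_k)$, where $\phi$ is constant, or $\phi'>0$ and $\phi/\phi'$ is concave.

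## I. Introduction

Vehicles, robots and other edge devices log large amounts of decision data that cannot easily be centralized. FRL lets such devices train a shared policy by exchanging models. Offline FRL does so from the logs alone, which matters when further interaction is expensive or unsafe [1], [3], [4].

Every such system must turn several client policies into one. The default, inherited from supervised federated learning [2], is to average them. Qiao et al. [1] documented two problems with existing methods. Clients with poor data degrade the global policy, and the server's return often lies below the average client return. Their algorithm, FOVA, responds with a value-based vote and advantage-weighted regression (AWR) in the local updates, while the server still averages. Its bound on global improvement contains penalties for disagreement between policies.

These observations raise a question that does not depend on how local training is done: *which ways of combining policies guarantee that the server is as good as its clients?*

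Two answers are classical. Weighting clients by how often they visit the current state reproduces their average return [7]. Following the client of highest value matches the best client [8]. The two facts have unrelated proofs, and they do not tell us whether anything lies between the two rules or outside them.

We answer the question for all rules based on local visitation shares and values. The classical rules are the endpoints of a single one-parameter family, and no other rule works. Voting and exponential weighting, the two ideas used locally in FOVA, are thus forced at the server by the requirement of consistency. The exponential weights must also be multiplied by visitation frequencies.

The contributions, all for clients in a common environment, are as follows.

- **Classification.** For exact reports and discounted tasks with rewards in $[-1,1]$, we identify all rules that never fall below the worst client, and all that never fall below the average client. A rule that can fall below the worst client at all can do so by a constant fraction of the horizon (Theorem 1 and Corollary 1).
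- **A horizon-free soft vote.** The exponential rule maximizes a sum of local weighted regression objectives. We prove that it earns at least a soft maximum of the client values, without any overlap between clients. The effect of inexact weights is controlled by a relative entropy (Theorem 2).
- **Goal-reaching tasks.** When the only reward is for reaching a goal, more rules become consistent. We characterize them among strictly positive, continuously differentiable rules (Theorem 3).

Section II reviews related work, and Section III sets up the model. Section IV defines the votes, and Section V states the results. Sections VI and VII give limitations and conclusions. The proofs are in the appendices.

## II. Related Work

**Online FRL.** Jin et al. [6] analyze the averaging of policies and Q-functions across different environments. FedKL [5] bounds global improvement by local advantages minus divergence penalties. These analyses fix the aggregation rule and limit how far the clients move. Here the client policies are arbitrary and the rule is the unknown.

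**Offline RL.** Reward-weighted likelihood updates go back to Dayan and Hinton [11]. Exponential weights arise from relative-entropy regularization in [12], [13], and Theorem 2 uses the same variational identity. Hong et al. [14] reweight whole trajectories of a mixed dataset by their returns. The weights studied here are recomputed at every state, so control can change hands arbitrarily often.

**Offline FRL.** FEDORA [3] weights clients by estimated performance, and DRPO [4] regularizes local policies toward both the data and the global policy. FOVA [1] and FORLER [16] address contamination by weak clients. Woo et al. [15] give tabular sample-complexity bounds under collective coverage. Each of these works studies a particular algorithm.

**Policy aggregation.** The closest earlier results are the two endpoints of our family: the memoryless mixture of Derman and Strauch [7], and the policy switching of Chang, Givan and Chong [8]. Relatives of the latter appear in [9], [10]. Parrondo's paradox [23] shows that a random mixture of strategies can behave unlike any of its components. Alamdari et al. [17] apply social choice to agents with different rewards, whereas our clients share one reward.

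Our classification is similar in spirit to Roberts' theorem on affine maximizers [18] and to Schlag's characterization of improving imitation rules in bandits [20]. Its proof borrows Rochet's construction of potentials from cycle inequalities [19] and the cycle affinities of Markov chains [21]. The concavity condition in Theorem 3 resembles the classical criterion for convexity of quasi-arithmetic means [22, Sec. 3.16]. We know of no earlier classification of this kind for policies in Markov decision processes (MDPs).

## III. Preliminaries

### A. Federated Reinforcement Learning

An MDP $(\mathcal S,\mathcal A,T,r,\mu,\gamma)$ has finite state and action sets, transition kernel $T$, rewards $|r|\le1$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. A stationary policy $\pi$ has state transition matrix $P^\pi$, mean reward $r^\pi$, value functions $V^\pi$ and $Q^\pi$, and return $J(\pi)=\mathbb E_\mu V^\pi$. Its visitation distribution is the unique solution of the flow equation

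$$d^\pi=(1-\gamma)\mu+\gamma\, d^\pi P^\pi. \tag{1}$$

It satisfies $(1-\gamma)J(\pi)=\langle d^\pi,r^\pi\rangle$.

There are $K\ge2$ clients with stationary policies $\pi_1,\dots,\pi_K$. We write $P_k,r_k,V_k,Q_k,J_k,d_k$ for the quantities belonging to $\pi_k$. The probability simplex on $[K]=\{1,\dots,K\}$ is $\Delta_K$.

### B. Offline Federated Reinforcement Learning

The policy $\pi_k$ may be the behavior policy of client $k$. Then $d_k$ is the discounted state distribution of its data and $V_k$ is the conditional mean of its logged returns, so both are on-policy quantities. Alternatively, $\pi_k$ may be the output of a local update. The results apply to either reading and place no restriction on the quality of the policies.

### C. System Model

An *instance* consists of an MDP and $K$ policies such that $d_k(s)>0$ for all $k$ and $s$. This holds, for example, when $\mu$ has full support. The *report* at state $s$ is

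$$z(s)=\big((d_k(s))_k,\,(V_k(s))_k\big)\in(0,\infty)^K\times\mathbb R^K .$$

**Definition 1.** A *rule* is any map $w:(0,\infty)^K\times\mathbb R^K\to\Delta_K$ with $w(cd,v)=w(d,v)$ for all $c>0$. It produces the server policy

$$\pi_w(\cdot\mid s)=\sum_k w_k(z(s))\,\pi_k(\cdot\mid s). \tag{2}$$

The scaling condition says that the rule sees each client's share of the visits to a state. Splitting a state into identical copies therefore does not affect it.

**Definition 2.** A rule is *safe* if $J(\pi_w)\ge\min_kJ_k$ on every instance. It is *consistent* if $J(\pi_w)\ge\frac1K\sum_kJ_k$ on every instance.

## IV. Proposed Method

### A. Soft and Hard Votes

A *soft vote* has a prior $\lambda\in\Delta_K$, an inverse temperature $\eta\in[0,\infty)$, and weights

$$w_k(d,v)=\frac{\lambda_k d_k e^{\eta v_k}}{\sum_j\lambda_j d_j e^{\eta v_j}}. \tag{3}$$

A rule is a *hard vote* if there are a nonempty set $C\subseteq[K]$ and offsets $\theta\in\mathbb R^C$ such that

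$$w_k(d,v)>0\quad\Longrightarrow\quad k\in\arg\max_{j\in C}\,(v_j+\theta_j). \tag{4}$$

Ties may be resolved in any way. A vote is *unbiased* if $\lambda$ is uniform in (3), or if $C=[K]$ and $\theta$ is constant in (4).

### B. Local Objectives with AWR

A soft vote can be obtained without estimating any visitation density. Fix a baseline $b(s)$ common to all clients, and give client $k$ the objective

$$L_k(\pi)=\mathbb E_{s\sim d_k,\;a\sim\pi_k(\cdot|s)}\Big[e^{\eta(V_k(s)-b(s))}\log\pi(a\mid s)\Big]. \tag{5}$$

This is an expectation under the client's own policy. Replacing $V_k(s)$ by $Q_k(s,a)$ gives the AWR objective [12] with a shared baseline.

### C. Server Aggregation

The server maximizes $\sum_k\lambda_kL_k(\pi)$ over all policies. A sum $\sum_a c_a\log\pi(a)$ with $c_a\ge0$ is maximized by $\pi\propto c$. Hence the baseline cancels, and the maximizer is the policy (2) with weights (3).

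With $Q_k$ in place of $V_k$, the maximizer draws a pair $(k,a)$ with probability

$$w(k,a\mid s)\propto\lambda_k d_k(s)\,\pi_k(a\mid s)\,e^{\eta Q_k(s,a)} \tag{6}$$

and plays $a$. We call this the *AWR vote*.

The server must add the objectives before maximizing. Each $L_k$ alone is maximized by $\pi_k$, so averaging the separate maximizers gives back plain policy averaging.

## V. Main Results

### A. Classification of Aggregation Rules

**Theorem 1.** Let $w$ be any rule.

(a) If $w$ is a soft or hard vote, then it is safe.

(b) Otherwise there are $c>0$ and an integer $N$, depending on $w$, with the following property. For every $J^\circ\in\mathbb R^K$ and every $\gamma$ sufficiently close to $1$, some instance with $N$ states, $K$ actions and deterministic clients has

$$J_k=J_k^\circ\ \text{ for all }k,\qquad J(\pi_w)\le-\frac{c}{1-\gamma}.$$

**Corollary 1.** A rule is consistent if and only if it is an unbiased soft or hard vote. It matches the best client on every instance if and only if it is an unbiased hard vote.

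Table I applies these results, together with Theorem 2 below, to some natural rules.

**Table I.** Worst-case behavior for fixed $\eta,M>0$.

| Weight of client $k$ | Server return |
|---|---|
| $1/K$ | can be $\Omega(1/(1-\gamma))$ below the worst client |
| $\propto e^{\eta V_k}$ | can be $\Omega(1/(1-\gamma))$ below the worst client |
| $\propto d_k\min\{e^{\eta V_k},M\}$ | can be $\Omega(1/(1-\gamma))$ below the worst client |
| $\propto d_k$ | equals the average [7] |
| $\propto d_ke^{\eta V_k}$ | at least the average, and at least the best minus $(\log K)/\eta$ |
| supported on $\arg\max_kV_k$ | at least the best [8] |

**Remark 1.** Part (b) prescribes the client returns, so it also constrains a server that chooses its rule after seeing them. For example, mixing with state-independent weights proportional to $e^{\eta J_k}$ is unsafe.

In the instances of part (b), client $k$ always plays action $k$. Suppose a server also sees $\pi_k(\cdot|s)$ and each client's Q-values for its own actions, and may output any action distribution. On these instances it reduces to a rule, and that rule must again be a vote.

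Tuning a rule to the discount factor avoids a linear loss only if the tuned rule approaches a vote.

**Corollary 2.** For every finite set $Z$ of reports and every $\delta>0$, there are $c>0$ and $\gamma_0<1$ such that the following holds for each $\gamma\in[\gamma_0,1)$. If a rule $w$ satisfies $J(\pi_w)>\min_kJ_k-c/(1-\gamma)$ on all instances with discount $\gamma$, then some vote $w^*$ satisfies $\max_{z\in Z}\|w(z)-w^*(z)\|_1<\delta$.

### B. Policy Improvement under the Soft Vote

In the next theorem, the $d_k$ may vanish and the weights may be inexact.

**Theorem 2.** Let $\lambda\in\Delta_K$, $\eta>0$ and $\bar d=\sum_k\lambda_kd_k$. At states with $\bar d(s)>0$, let $w(\cdot|s)$ be the weights (3) or (6). Let $\hat w(\cdot|s)$ be any probability weights that vanish wherever $w(\cdot|s)$ does, and let $\hat\pi$ be the resulting policy. Then

$$J(\hat\pi)\ge\frac1\eta\,\mathbb E_{s\sim\mu}\log\sum_k\lambda_ke^{\eta V_k(s)}+\frac1\eta\mathrm{KL}(d^{\hat\pi}\,\|\,\bar d)-\frac{\mathbb E_{s\sim d^{\hat\pi}}\mathrm{KL}\big(\hat w(\cdot|s)\,\|\,w(\cdot|s)\big)}{\eta(1-\gamma)}. \tag{7}$$

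**Remark 2.** Take $\hat w=w$ and uniform $\lambda$. The first term is at least $\frac1K\sum_kJ_k$, and also at least $\mathbb E_\mu\max_kV_k-(\log K)/\eta$. Weak clients therefore cost at most $(\log K)/\eta$ over the whole horizon. The second term shows that the server leaves the data distribution only to the extent that it gains return:

$$\mathrm{KL}(d^{\hat\pi}\|\bar d)\le\eta\Big(J(\hat\pi)-\frac1K\sum_kJ_k\Big).$$

The gain can be large. On some instances this soft vote beats every client by order $1/(1-\gamma)$ (Remark 4), which selecting one client per episode cannot do.

**Remark 3.** Errors in the weights enter at second order. Suppose $\hat w\propto we^{\xi}$ with $|\xi|\le\epsilon$. Then $\mathrm{KL}(\hat w\|w)=\int_0^1t\,\mathrm{Var}_t(\xi)\,dt\le\epsilon^2/2$, where $\mathrm{Var}_t$ is the variance under weights proportional to $we^{t\xi}$.

### C. Goal-Reaching Tasks

A *goal-reaching instance* has a finite set $\mathcal S$ of nonterminal states, an initial distribution on $\mathcal S$, and two terminal states, *goal* and *fail*. Every policy terminates almost surely, and there is no discounting. The value $V_k(s)\in[0,1]$ is the probability of reaching the goal, and $d_k(s)$ is the expected number of visits. We again require $d_k>0$ on $\mathcal S$. Rules are defined as before, with $v\in[0,1]^K$.

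**Theorem 3.** Let $w$ be a rule whose weights are strictly positive and continuously differentiable in $v\in[0,1]^K$. Then $J(\pi_w)\ge\frac1K\sum_kJ_k$ on every goal-reaching instance if and only if

$$w_k(d,v)=\frac{d_k\phi(v_k)}{\sum_jd_j\phi(v_j)} \tag{8}$$

for a $C^1$ function $\phi:[0,1]\to(0,\infty)$ such that either $\phi$ is constant, or $\phi'>0$ and $\phi/\phi'$ is concave.

For $\eta,p,c>0$, the functions $e^{\eta v}$, $(c+v)^p$ and $(1+c-v)^{-p}$ all qualify. The logistic weight $1/(1+e^{-\eta v})$ and the shifted exponential $c+e^{\eta v}$ do not, although both are increasing.

## VI. Limitations and Future Work

The classifications concern exact reports, a common environment, and rules that mix action probabilities without memory or a clock. They do not cover the averaging of network parameters, or servers that learn what each client would earn after another client's action. Theorem 1(b) is a worst-case statement with a rule-dependent constant. It is compatible with averaging working well when regularization keeps clients close, as in [1], [5].

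The error term in Theorem 2 is measured under the server's visitation distribution, so a finite-sample guarantee with function approximation requires a further argument. Theorem 3 leaves open the case of nonsmooth rules and rules with zero weights. The paper contains no experiments.

## VII. Conclusion

Among state-wise rules based on exact visitation shares and values, consistency in discounted MDPs leaves a single free parameter, apart from tie-breaking. This parameter interpolates between visitation-weighted averaging and following the highest-valued client. Each soft member of the family maximizes a sum of local regression objectives, and its guarantee does not deteriorate with the horizon.

## Appendix A. Theoretical Analysis

We first prove the guarantees for votes. We then show that every other rule admits a harmful cycle of hand-offs between clients, and turn that cycle into an MDP.

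### A. Bounding the Return

*Proof of Theorem 2.* We treat (3) and (6) together using *labels* $\omega$.

- For (3), a label is a client $k$ and recommends $\pi_k(\cdot|s)$. Put $F(s,k)=V_k(s)$ and $\nu_0(k|s)=\lambda_k$.
- For (6), a label is a pair $(k,a)$ and recommends $a$. Put $F(s,k,a)=Q_k(s,a)$ and $\nu_0(k,a|s)=\lambda_k\pi_k(a|s)$.

In both cases let $\nu(s,\omega)=d_k(s)\nu_0(\omega|s)$, and let $r(s,\omega)$ be the mean reward of the recommendation. Let $P$ be the Markov kernel on pairs $(s,\omega)$ that follows the recommendation and keeps the client. In the second case, $P$ also draws the next action from $\pi_k$. Then

$$F=r+\gamma PF,\qquad \nu=(1-\gamma)\mu\nu_0+\gamma\nu P,\qquad w(\omega|s)=\frac{\nu(s,\omega)e^{\eta F(s,\omega)}}{Z(s)}.$$

Here $Z$ is a normalizer, and a product such as $\mu\nu_0$ denotes the joint law $\mu(s)\nu_0(\omega|s)$. The middle identity shows that $\hat\pi$ starts in $\{\bar d>0\}$ and never leaves it.

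Write $m=d^{\hat\pi}$, and define

$$w_0(\omega|s)\propto\nu_0(\omega|s)e^{\eta F(s,\omega)},\qquad x=m\hat w,\qquad y=(1-\gamma)\mu w_0+\gamma xP.$$

Thus $x$ records the label with which the server leaves a state, and $y$ records the label with which it arrives. By (1), both have state marginal $m$. Both vanish wherever $\nu$ does. The Bellman equation gives

$$(1-\gamma)J(\hat\pi)=\langle x,F-\gamma PF\rangle=\langle x-y,F\rangle+(1-\gamma)\langle\mu w_0,F\rangle. \tag{9}$$

For $q\in\{x,y\}$, the formula for $w$ gives

$$\mathrm{KL}(q\|\nu)-\mathrm{KL}(q\|mw)=\eta\langle q,F\rangle+\sum_sm(s)\log\frac{m(s)}{Z(s)}.$$

Subtracting these two identities and using $\mathrm{KL}(y\|mw)\ge0$, we obtain

$$\eta\langle x-y,F\rangle\ge\mathrm{KL}(x\|\nu)-\mathrm{KL}(y\|\nu)-\mathrm{KL}(x\|mw). \tag{10}$$

Joint convexity of relative entropy and the data-processing inequality give

$$\mathrm{KL}(y\|\nu)\le(1-\gamma)\mathrm{KL}(\mu w_0\|\mu\nu_0)+\gamma\,\mathrm{KL}(x\|\nu). \tag{11}$$

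Combining (9)–(11),

$$\eta J(\hat\pi)\ge\Big[\eta\langle\mu w_0,F\rangle-\mathrm{KL}(\mu w_0\|\mu\nu_0)\Big]+\mathrm{KL}(x\|\nu)-\frac{\mathrm{KL}(x\|mw)}{1-\gamma}.$$

By the choice of $w_0$, the bracket equals $\mathbb E_\mu\log\sum_\omega\nu_0e^{\eta F}$. For (3), this is $\mathbb E_\mu\log\sum_k\lambda_ke^{\eta V_k}$. For (6), it is at least that quantity, by Jensen's inequality. Finally, $\mathrm{KL}(x\|\nu)\ge\mathrm{KL}(m\|\bar d)$ and $\mathrm{KL}(x\|mw)=\mathbb E_m\mathrm{KL}(\hat w\|w)$. This proves (7). ∎

The remaining votes are handled by the arguments of [7] and [8], which we include for completeness.

**Lemma 1.** A soft vote satisfies $J(\pi_w)\ge\sum_k\lambda_kJ_k$. A hard vote, normalized so that $\max_{k\in C}\theta_k=0$, satisfies $V^{\pi_w}\ge\max_{k\in C}(V_k+\theta_k)$.

*Proof.* For $\eta>0$, apply Theorem 2 and Jensen's inequality. For $\eta=0$, we have $\bar d(s)w_k(z(s))=\lambda_kd_k(s)$. Hence $\bar d$ solves (1) for $\pi_w$, and $J(\pi_w)=\sum_k\lambda_kJ_k$.

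For a hard vote, put $W=\max_{k\in C}(V_k+\theta_k)$. If $w_k(z(s))>0$, then

$$W(s)=r_k(s)+\gamma\big(P_k(V_k+\theta_k)\big)(s)+(1-\gamma)\theta_k\le r_k(s)+\gamma(P_kW)(s).$$

Averaging over $k$ gives $W\le r^{\pi_w}+\gamma P^{\pi_w}W$. Iterating this inequality gives $W\le V^{\pi_w}$. ∎

### B. Tours of Hand-Offs

Fix a rule $w$. For a report $z=(d,v)$, write $g_k(z)=w_k(z)/d_k$.

A *walk* is a sequence $\tau=(k_0,z_1,k_1,\dots,z_n,k_n)$ of clients and reports $z_i=(d^i,v^i)$, with $n\ge1$ and $w_{k_i}(z_i)>0$ for $1\le i\le n$. It describes control passing from $k_{i-1}$ to $k_i$ at report $z_i$. Define

$$B(\tau)=\sum_{i=1}^n\big(v^i_{k_i}-v^i_{k_{i-1}}\big),\qquad R(\tau)=\prod_{i=1}^n\frac{g_{k_{i-1}}(z_i)}{g_{k_i}(z_i)}\in[0,\infty). \tag{12}$$

Neither quantity changes when a vector $d^i$ is rescaled. Under concatenation of walks, $B$ adds and $R$ multiplies.

A *tour* is a walk with $k_n=k_0$. It is *harmful* if $R<1$ and $B<0$. In the MDP constructed below, $R<1$ makes the server circulate forward around the tour, and $B$ is what it earns per lap.

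**Lemma 2.** A rule without a harmful tour is a soft or hard vote.

*Proof.* Let $C$ be the set of clients that receive positive weight at some report. For each $k\in C$, fix such a report $\zeta_k$. Every client in a tour belongs to $C$. If $|C|=1$, then (4) holds, so assume $|C|\ge2$.

*Case 1: some $j\in C$ has $w_j(z^\circ)=0$ at some report $z^\circ$.* Choose $l$ with $w_l(z^\circ)>0$. For every $k\in C$, the tour

$$(k,\zeta_j,j,z^\circ,l,\zeta_k,k)$$

has $R=0$. If some tour based at $k$ had $B<0$, appending many copies of it to this one would give a harmful tour. Hence every tour has $B\ge0$.

For $k\in C$, let $D_k$ be the infimum of $B$ over walks from $j$ to $k$. Such walks exist. Each is closed into a tour by the fixed step $(k,\zeta_j,j)$, so $D_k$ is finite.

Now suppose $w_k(d,v)>0$, and let $i\in C$. Any walk from $j$ to $i$ can be extended to $k$ through the report $(d,v)$. Therefore $D_k\le D_i+v_k-v_i$. This is (4) with $\theta_k=-D_k$.

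*Case 2: every client in $C$ has positive weight at every report.* Fix $j\in C$ and put $A=-\log R$. Every tour can now be reversed, and reversal negates $(A,B)$. Hence

$$G=\{(A(\tau),B(\tau)):\tau\text{ is a tour based at }j\}$$

is an additive subgroup of $\mathbb R^2$. By assumption, it avoids the open quadrant $\{A>0,B<0\}$.

Two linearly independent elements of $G$ would generate a lattice. A lattice meets every sufficiently large disc, so it meets that quadrant. Thus $G$ lies in a line through the origin.

Let $\lambda=w(\mathbf 1,\mathbf 0)$. For $k\in C\setminus\{j\}$ and any report $z=(d,v)$, the tour $(j,z,k,(\mathbf1,\mathbf0),j)$ has

$$A=\log\frac{g_k(z)}{g_j(z)}-\log\frac{\lambda_k}{\lambda_j},\qquad B=v_k-v_j.$$

Since $B$ takes every real value, the line has the form $A=\eta B$. Avoiding the quadrant forces $\eta\ge0$. Therefore $g_k(z)/g_j(z)=(\lambda_k/\lambda_j)e^{\eta(v_k-v_j)}$ for all $z$, which is (3). ∎

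### C. From a Tour to an MDP

**Lemma 3.** Suppose that $w$ has a tour with reports $z_1,\dots,z_n$, $R<1$ and $B\neq0$. Let $\sigma$ be the sign of $B$. There are $c,\delta>0$ and $N$ with the following property. For every $J^\circ\in\mathbb R^K$ and all $\gamma$ sufficiently close to $1$, there is an instance with $N$ states, $K$ actions, deterministic clients and client returns $J^\circ$, on which

$$\sigma J(\pi_{w'})\ge\frac c{1-\gamma}$$

for every rule $w'$ with $\max_i\|w'(z_i)-w(z_i)\|_1<\delta$.

*Proof.* Repeat the tour if necessary so that $n\ge3$, and read indices modulo $n$. Put $N=n+2$, and rescale the reports so that $d_k^i\le1/N$ for all $i$ and $k$.

*Construction.* The states are a ring $1,\dots,n$ and two absorbing states $\bot$ and $\star$. The initial distribution is uniform. Client $k$ always plays action $k$. At ring state $i$, action $k$ has the following transitions:

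- If $k=k_i$, it moves to $i+1$ with probability $\epsilon/d_k^i$.
- If $k=k_{i-1}$, it moves to $i-1$ with probability $\epsilon/d_k^i$.
- It moves to $\bot$ with probability $e_k^i=\frac{1-\gamma}{\gamma}\big(\frac1{Nd_k^i}-1\big)$.
- With the remaining probability, it stays at $i$.

With $u_k=NJ_k^\circ-\sum_iv_k^i$, the rewards are

$$r(i,k)=v_k^i-\gamma\sum_{j=1}^nT(j\mid i,k)\,v_k^j,\qquad r(\bot,k)=0,\qquad r(\star,k)=(1-\gamma)u_k.$$

Fix $\epsilon>0$ so small that, at $\gamma=1$, every probability of leaving a ring state and every absolute reward is at most $1/2$. For $\gamma$ close to $1$, this is then a valid MDP with $|r|\le1$.

*The clients.* Consider the vector $(d_k^i)_i$. Across the edge $\{i,i+1\}$, it sends flow $\epsilon$ in each direction if $k=k_i$, and no flow otherwise. The edge flows cancel, so the right side of (1) at state $i$ is

$$\frac{1-\gamma}N+\gamma d_k^i(1-e_k^i)=d_k^i.$$

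Hence $d_k(i)=d_k^i$. The Bellman equation gives $V_k(i)=v_k^i$, $V_k(\bot)=0$ and $V_k(\star)=u_k$. The report at $i$ is therefore exactly $z_i$, and $J_k=J_k^\circ$.

*The server at $\gamma=1$.* Set $\gamma=1$ in the transition and reward formulas, and use the weights $w(z_i)$. The resulting chain $\bar P$ on the ring moves forward and backward with probabilities

$$p_i=\epsilon g_{k_i}(z_i)>0,\qquad q_i=\epsilon g_{k_{i-1}}(z_i)\ge0.$$

Its mean reward is $\bar r_i=p_ib_i-q_ib_{i-1}$, where $b_i=v^i_{k_i}-v^{i+1}_{k_i}$. Note that $\sum_ib_i=B$.

The chain is irreducible, so it has a stationary law $m>0$. Stationarity says that the current $\Phi=m_ip_i-m_{i+1}q_{i+1}$ does not depend on $i$. If $\Phi\le0$, multiplying around the ring would give $\prod_ip_i\le\prod_iq_i$, contrary to $R<1$. Hence $\Phi>0$, and the average reward is

$$\sum_im_i\bar r_i=\sum_ib_i(m_ip_i-m_{i+1}q_{i+1})=\Phi B.$$

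By irreducibility, the Poisson equation $\bar r+\bar Ph-h=\Phi B\,\mathbf1$ has a solution $h\in\mathbb R^n$.

*The server at $\gamma<1$.* Let $P'$ and $r'$ be the transition matrix and reward of $\pi_{w'}$, restricted to the ring. They depend continuously on $\gamma$ and on the vectors $w'(z_i)$. For small $\delta$ and $\gamma$ close to $1$, we therefore have

$$\sigma(r'+\gamma P'h-h)\ge\tfrac12\Phi|B|\,\mathbf 1.$$

Put $\kappa=\max_{i,k}1/(Nd_k^i)$. Every row sum of $\gamma P'$ is at least $1-\kappa(1-\gamma)$. Thus, on the ring,

$$\sigma(V^{\pi_{w'}}-h)=\sum_{t\ge0}(\gamma P')^t\,\sigma(r'+\gamma P'h-h)\ge\frac{\Phi|B|}{2\kappa(1-\gamma)}\,\mathbf1.$$

The ring has initial mass at least $3/5$. The vector $h$ and the values at the absorbing states stay bounded as $\gamma\to1$. The claim follows with $c=\Phi|B|/(4\kappa)$. ∎

**Remark 4.** For an unbiased soft vote with $\eta>0$, every tour has $R=e^{-\eta B}$. Applying Lemma 3 to a tour with $B>0$ gives instances on which every client earns $0$ and the server earns at least $c/(1-\gamma)$.

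### D. Proof of the Classification

*Proof of Theorem 1.* Part (a) follows from Lemma 1; for a hard vote, compare with a client $k\in C$ that has $\theta_k=0$. For part (b), Lemma 2 supplies a harmful tour, and Lemma 3 applies with $\sigma=-1$ and $w'=w$. ∎

*Proof of Corollary 1.* Lemma 1 gives both sufficiency statements. Conversely, a consistent rule is safe, so it is a vote by Theorem 1.

Take a one-state instance in which the clients play distinct actions, client $j$ has value $t\in(0,1]$, and all other clients have value $0$. With $\mathbf e_j$ the $j$th unit vector, consistency gives

$$w_j(\mathbf1,t\mathbf e_j)\ge1/K. \tag{13}$$

Let $t\to0$. For a soft vote, (13) gives $\lambda_j\ge1/K$ for every $j$, so $\lambda$ is uniform. For a hard vote, it gives $j\in C$ and $\theta_j\ge\max_{k\in C}\theta_k$ for every $j$. In both cases the vote is unbiased. On the same instance, an unbiased soft vote earns strictly less than $t$, which proves the second statement. ∎

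*Proof of Corollary 2.* The set of rules is a product of copies of $\Delta_K$, indexed by reports up to scaling. By Tychonoff's theorem, it is compact in the product topology.

Let $\mathcal W$ consist of the rules whose distance on $Z$ from every vote is at least $\delta$. This set is closed, and hence compact. Apply Lemmas 2 and 3 with $J^\circ=0$. Each $w\in\mathcal W$ then has an open neighborhood whose members all lose at least $c_w/(1-\gamma)$ on some instance, for every $\gamma\in[\gamma_w,1)$. Take a finite subcover, the smallest of its constants $c_w$, and the largest of its thresholds $\gamma_w$. ∎

## Appendix B. Analysis of Goal-Reaching Tasks

Without intermediate rewards, a client's value is a martingale along its own trajectory, so the ring of Lemma 3 is no longer available. We prove the two directions of Theorem 3 separately. Throughout, $\chi=\phi/\phi'$.

### A. Sufficiency

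If $\phi$ is constant, then $\frac1K\sum_kd_k$ solves the server's flow equation, and the server earns exactly the average return. Assume now that $\phi'>0$ and that $\chi$ is concave.

Extend $\phi^{-1}$ by $0$ below $\phi(0)$ and by $1$ above $\phi(1)$. For $t>0$, $\rho\ge0$ and $v\in[0,1]$, define

$$U(t,v)=\phi^{-1}\big(\phi(v)/t\big),\qquad \Psi(\rho,v)=v+\int_1^\rho U(t,v)\,dt. \tag{14}$$

**Lemma 4.** The function $\Psi$ is concave in $\rho$ and convex in $v$. Moreover, $\Psi(1,v)=v$ and $\Psi(\rho,v)\le\rho v$.

*Proof.* The function $U$ is nonincreasing in $t$, and $U(1,v)=v$. This gives concavity in $\rho$, and $\rho v$ is the tangent at $\rho=1$.

Where $0<U<1$, we have $\partial_vU=\chi(U)/\chi(v)>0$. The function $\chi$ is locally Lipschitz on $(0,1)$, so $\log\partial_vU$ is locally absolutely continuous there. Almost everywhere,

$$\partial_v\log\partial_vU=\frac{\chi'(U)-\chi'(v)}{\chi(v)}.$$

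If $t>1$, then $U\le v$ and this expression is nonnegative. The slope of $U(t,\cdot)$ is first zero and then positive and nondecreasing, so $U(t,\cdot)$ is convex. If $t<1$, then $U\ge v$. The slope is first positive and nonincreasing and then zero, so $U(t,\cdot)$ is concave. Given the orientation of the integral, $\Psi(\rho,\cdot)$ is convex for both $\rho\ge1$ and $\rho\le1$. ∎

Let $\nu_k=d_k/K$, and let $m$ be the server's expected visit counts. At a terminal state, the visit count is the probability of ending there. Set $V_k(\text{goal})=1$ and $V_k(\text{fail})=0$.

For $s\in\mathcal S$, put $\rho_k(s)=m(s)w_k(z(s))/\nu_k(s)$. This is positive because all weights are positive. For every state $s'$ with $\nu_k(s')>0$, define $\tilde\rho_k(s')$ by the second of the equations

$$\nu_k(s')=\frac{\mu(s')}K+\sum_{s\in\mathcal S}\nu_k(s)P_k(s,s'),$$

$$\nu_k(s')\tilde\rho_k(s')=\frac{\mu(s')}K+\sum_{s\in\mathcal S}\nu_k(s)\rho_k(s)P_k(s,s').$$

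Pairs with $\nu_k(s')=0$ contribute nothing below. Summing the second equation over $k$ gives $\sum_k\nu_k\tilde\rho_k=m$.

Let $\Omega=\sum_{s\in\mathcal S}\sum_k\nu_k(s)\Psi(\rho_k(s),V_k(s))$. We first use $V_k=P_kV_k$ with convexity in $v$, and then concavity in $\rho$:

$$\begin{aligned}\frac1K\sum_kJ_k+\Omega&\le\sum_{s',k}\Big[\frac{\mu(s')}K\Psi(1,V_k(s'))+\sum_{s\in\mathcal S}\nu_k(s)P_k(s,s')\Psi(\rho_k(s),V_k(s'))\Big]\\&\le\sum_{s',k}\nu_k(s')\Psi(\tilde\rho_k(s'),V_k(s')).\end{aligned} \tag{15}$$

At a nonterminal state, (8) makes $\phi(V_k)/\rho_k$ independent of $k$. The slope $\partial_\rho\Psi(\rho_k,V_k)=U(\rho_k,V_k)$ is therefore also independent of $k$. Since $\sum_k\nu_k(\tilde\rho_k-\rho_k)=0$, the tangent bound gives

$$\sum_k\nu_k\Psi(\tilde\rho_k,V_k)\le\sum_k\nu_k\Psi(\rho_k,V_k).$$

Thus the nonterminal states contribute at most $\Omega$ to the last sum in (15). By $\Psi(\rho,v)\le\rho v$, the terminal states contribute at most $m(\text{goal})=J(\pi_w)$. Cancelling $\Omega$ proves sufficiency. ∎

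### B. Necessity

Let $w$ be positive, continuously differentiable in $v$, and consistent on goal-reaching instances. In every construction below, client $k$ always plays action $k$. The first lemma lets us start different clients at different states.

**Lemma 5.** In a goal-reaching MDP, start client $k$ from a finite nonnegative measure $\iota_k$, and suppose that all resulting visit counts are positive. Form $\pi_w$ from these counts and the client values. Then

$$\sum_k\sum_s\iota_k(s)\big(V^{\pi_w}(s)-V_k(s)\big)\ge0. \tag{16}$$

*Proof.* Apply the one-state argument for (13) to the values $\frac12\mathbf1+t\mathbf e_j$, and let $t\to0$. By continuity, $w(\mathbf1,\frac12\mathbf1)$ is uniform.

Scale all $\iota_k$ by a common factor so that each has mass at most $1/2$. This does not change $\pi_w$. Add a common initial state, from which action $k$ enters $s$ with probability $\iota_k(s)$ and otherwise terminates. Choose its probability of entering the goal directly so that client $k$ has value $1/2$. The server mixes uniformly at the new state, so consistency is exactly (16). ∎

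**Lemma 6.** The rule has the form (8) with $\phi$ positive, nondecreasing and $C^1$.

*Proof.* Call a walk a *chain* if $v^i_{k_i}=v^{i+1}_{k_i}$ for $1\le i<n$. It leads from the node $(k_0,x)$ to the node $(k_n,y)$, where $x=v^1_{k_0}$ and $y=v^n_{k_n}$. With $A=-\log R$, we claim that

$$A\,(y-x)\ge0. \tag{17}$$

Assume $x\ne y$, and build a path with states $1,\dots,n$. For $i<n$, action $k_i$ crosses the edge $\{i,i+1\}$ with probability $\epsilon/d_{k_i}^i$ from $i$, and with probability $\epsilon/d_{k_i}^{i+1}$ from $i+1$. Set $\iota_{k_0}(1)=\iota_{k_n}(n)=\delta$, and set all other $\iota_k(i)=\delta^2$.

At state $i$, action $k$ terminates with probability $\iota_k(i)/d_k^i$, and then succeeds with probability $v_k^i$. With the remaining probability it stays at $i$. For small $\epsilon$ and $\delta$, these are valid transitions and every policy terminates. Edge flows cancel and terminating flows equal the initial masses, so the visit counts are $d_k^i$. Moves preserve the moving client's value, so the values are $v_k^i$.

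Let $\bar P$ be the server's chain on the path at $\delta=0$. It is irreducible, and its stationary law satisfies detailed balance:

$$m_ig_{k_i}(z_i)=m_{i+1}g_{k_i}(z_{i+1}).$$

It follows that $m_ng_{k_n}(z_n)=e^Am_1g_{k_0}(z_1)$. For $\delta>0$, the server's value $V\in[0,1]^n$ solves

$$(\bar PV-V)(i)+\sum_k\iota_k(i)g_k(z_i)\big(v_k^i-V(i)\big)=0.$$

Every limit point of $V$ as $\delta\to0$ satisfies $\bar PV=V$ and is therefore constant. Multiplying the last display by $m_i/\delta$ and summing over $i$ identifies the constant as $(x+e^Ay)/(1+e^A)$. Dividing (16) by $\delta$ and passing to the limit gives

$$\frac{(e^A-1)(y-x)}{1+e^A}\ge0,$$

which is (17).

Chains can be concatenated and reversed, and any two nodes are joined by a chain of at most two steps. Suppose a closed chain had $A\neq0$. Repeating it, or its reverse, and then moving to a node with a different value would contradict (17). Hence closed chains have $A=0$. There are therefore functions $\ell_k$ such that every chain from $(j,x)$ to $(k,y)$ has $A=\ell_k(y)-\ell_j(x)$.

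One-step chains give $w_k(d,v)\propto d_ke^{\ell_k(v_k)}$, so each $\ell_k$ is $C^1$. Letting $y\to x$ from both sides in (17) shows that the $\ell_k$ coincide on $(0,1)$, and hence on $[0,1]$. Their common value $\ell$ is nondecreasing by (17). Take $\phi=e^\ell$. ∎

**Lemma 7.** If $\phi$ is not constant, then $\phi'>0$ and $\chi$ is concave on $[0,1]$.

*Proof.* Let $I$ be a maximal open subinterval of $(0,1)$ on which $\phi'>0$. Define $U$ as in (14), using the inverse of $\phi$ on $I$. Fix $x_+,x_-\in I$, their midpoint $x_0$, and a small $h>0$.

Build three rows of $n$ states, named $0$, $+$ and $-$. Client 1 starts with mass $\delta$ at the beginning of row $0$ and walks along it. It then enters row $+$ or row $-$ with equal probability, walks along that row, and terminates with success probability $x_+$ or $x_-$, respectively. Its values in the three rows are thus $x_0$, $x_+$ and $x_-$, and its visit counts are $\delta$, $\delta/2$ and $\delta/2$.

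At every state $s$, each other client starts with mass $1/(K-1)$ and terminates immediately, with success probability $u(s)$. At the $i$th state of a row, choose

$$u=U\Big(1+\frac{hi}n,\,x_0\Big)\ \text{ in row }0,\qquad u=U\Big(1+\frac{h(n-i)}n,\,x_\pm\Big)\ \text{ in row }\pm.$$

Start the server from the sum of the clients' initial measures. Let $d_1(s)\rho^-(s)$ and $d_1(s)\rho(s)$ be its flows into and out of $s$ along client 1's route, with $\rho^-=1$ at the first state of row $0$. In a row with value $x$, (8) gives

$$\rho(s)=\frac{\big(1+d_1(s)\rho^-(s)\big)\phi(x)}{\phi(u(s))+d_1(s)\phi(x)}\ \longrightarrow\ \frac{\phi(x)}{\phi(u(s))}\qquad(\delta\to0).$$

In the limit, $\rho$ rises from $1$ to $1+h$ in equal steps along row $0$, and returns to $1$ in equal steps along each of the other rows.

The server's flow that terminates at $s$ through the other clients' actions is $1+d_1(s)(\rho^-(s)-\rho(s))$. Hence the left side of (16) equals

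$$\sum_sd_1(s)\big(\rho^-(s)-\rho(s)\big)u(s)+\frac\delta2\sum_\pm\big(\rho(\text{last state of row }\pm)-1\big)x_\pm.$$

Divide by $\delta$, let $\delta\to0$, and then let $n\to\infty$. The second sum vanishes and the first becomes a Riemann integral, so

$$\int_1^{1+h}\Big[\tfrac12U(t,x_+)+\tfrac12U(t,x_-)-U(t,x_0)\Big]dt\ge0.$$

We have $U(t,x)=x-(t-1)\chi(x)+o(t-1)$ as $t\to1$. Dividing by $h^2$ and letting $h\to0$ gives

$$\chi(x_0)\ge\tfrac12\chi(x_+)+\tfrac12\chi(x_-).$$

Since $\chi$ is continuous on $I$, it is concave there. A concave function on a bounded interval is bounded above, so $\phi'=\phi/\chi$ is bounded away from zero on $I$. Maximality of $I$ now forces $I=(0,1)$, and the conclusions extend to $[0,1]$ by continuity. ∎

Lemmas 6 and 7 prove necessity and complete the proof of Theorem 3.

## References

[1] N. Qiao, S. Yue, J. Ren, and Y. Zhang, "FOVA: Offline federated reinforcement learning with mixed-quality data," arXiv:2512.02350, 2025.

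[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] D. Rengarajan, N. Ragothaman, D. Kalathil, and S. Shakkottai, "Federated ensemble-directed offline reinforcement learning," arXiv:2305.03097, 2023.

[4] S. Yue, Z. Qin, X. Hua, Y. Deng, and J. Ren, "Federated offline policy optimization with dual regularization," in *IEEE INFOCOM*, 2024.

[5] Z. Xie and S. Song, "FedKL: Tackling data heterogeneity in federated reinforcement learning by penalizing KL divergence," *IEEE J. Sel. Areas Commun.*, 2023.

[6] H. Jin, Y. Peng, W. Yang, S. Wang, and Z. Zhang, "Federated reinforcement learning with environment heterogeneity," in *AISTATS*, 2022.

[7] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, 1966.

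[8] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," *Discrete Event Dyn. Syst.*, 2004.

[9] A. Barreto et al., "Successor features for transfer in reinforcement learning," in *NeurIPS*, 2017.

[10] C.-A. Cheng, A. Kolobov, and A. Agarwal, "Policy improvement via imitation of multiple oracles," in *NeurIPS*, 2020.

[11] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Comput.*, 1997.

[12] X. B. Peng, A. Kumar, G. Zhang, and S. Levine, "Advantage-weighted regression: Simple and scalable off-policy reinforcement learning," arXiv:1910.00177, 2019.

[13] J. Peters, K. Mülling, and Y. Altun, "Relative entropy policy search," in *AAAI*, 2010.

[14] Z.-W. Hong, P. Agrawal, R. Tachet des Combes, and R. Laroche, "Harnessing mixed offline reinforcement learning datasets via trajectory weighting," in *ICLR*, 2023.

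[15] J. Woo, L. Shi, G. Joshi, and Y. Chi, "Federated offline reinforcement learning: Collaborative single-policy coverage suffices," in *ICML*, 2024.

[16] N. Qiao and S. Yue, "FORLER: Federated offline reinforcement learning with Q-ensemble and actor rectification," arXiv:2602.02055, 2026.

[17] P. A. Alamdari, S. Ebadian, and A. D. Procaccia, "Policy aggregation," arXiv:2411.03651, 2024.

[18] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*, North-Holland, 1979.

[19] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, 1987.

[20] K. H. Schlag, "Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits," *J. Econ. Theory*, 1998.

[21] J. Schnakenberg, "Network theory of microscopic and macroscopic behavior of master equation systems," *Rev. Mod. Phys.*, 1976.

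[22] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge Univ. Press, 1952.

[23] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, 1999.
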